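\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sS}{{\sf S}}
\newcommand{\mX}{{\mathcal X}}
\newcommand{\mE}{{\mathcal E}}
\newcommand{\mL}{{\mathcal L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{Nonlinear importance sampling for long observation records:
polynomial error bounds without mixing in stochastic kinetic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the cost of approximating the posterior
distribution of a stochastic kinetic model (SKM), or of a general
state-space model, when the number $N$ of observations is large.
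Nonlinear importance sampling (NIS) draws $M$ parameter values, weights
each one with a filter of $J$ particles and clips the largest weights.
Its error is known to be at most $W/M^{1/2-\epsilon}$ almost surely, but
the available bounds on the random constant $W$ are exponential in $N$.
We remove this exponential dependence for data generated by the model,
with no mixing, ergodicity or identifiability assumption. For an SKM with
$K$ reactions that satisfies a growth condition, $J$ of order $N$ gives
$\E[W]$ of order $N^{K/2}$, both up to logarithms and uniformly over all
observation models. If the proposal is matched to the posterior, the mean
square error bound does not depend on $N$ at all. The growth condition is
verified for the prokaryotic autoregulatory network. We complement these
results with lower bounds. In particular, over models with $C$ hidden
states and a binary parameter, the least worst-case mean square error of
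any algorithm that simulates $Q$ transitions is of order
$\min\{1,N^2C/Q\}$, and NIS attains it.
\end{abstract}

\section{Introduction}

A stochastic kinetic model (SKM) describes the populations of several
chemical species by a Markov jump process with unknown rate constants
\citep{Wilkinson2011}. Such a process is easy to simulate, while the
likelihood of a record of partial, noisy measurements is intractable.
Bayesian methods therefore estimate the likelihood with a particle filter.
The estimate can be used inside a Markov chain, as in particle Markov
chain Monte Carlo (pMCMC) \citep{Andrieu2010,Golightly2011}, or inside an
importance sampler \citep{Tran2013}.

The nonlinear population Monte Carlo (NPMC) algorithm \citep{KM2015}
belongs to the second group. Each of its iterations is a nonlinear
importance sampling (NIS) step, in which $M$ parameter values are weighted
by filters with $J$ particles and the $M_T$ largest weights are clipped to
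a common value. The main theorem of \citet{KM2014} states that the error
of NIS in the integral of a bounded function is almost surely (a.s.) at
most $W/M^{1/2-\epsilon}$, for a finite random variable $W$, if $J\ge M$
and the observation densities are bounded above and away from zero.
\citet{MMV2018} obtained the same conclusion for fixed $J$ and without the
lower bound.

These theorems do not show that the method is affordable for a long
record, because their proofs yield constants that are exponential in the
number $N$ of observations. The established way to avoid such constants is
to assume that the filter forgets its past. Under strong mixing, $J$ of
order $N$ controls the variance of the likelihood estimate
\citep{Cerou2011} and leads to a lognormal limit \citep{Berard2014}.
\citet{Whiteley2013} treats noncompact spaces under multiplicative drift
and local minorization conditions, which typically constrain the
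observations. Assumptions of this type are ill suited to SKMs, which have
unbounded populations, absorbing states and conserved quantities that are
never forgotten.

Other analyses take a different route. \citet{Golowich2026} obtain bounds
for sequential Monte Carlo that are polynomial in the horizon, assuming
bounds on certain $\chi^2$ divergences and density ratios. Averaging over
data generated by the model is used by \citet{vanHandel2009} for the
time-average consistency of particle filters, and by \citet{Gonzalez2025}
for nested importance sampling in static models. None of these works
treats clipped weights. Clipping $\sqrt M$ weights is an additional
difficulty, since a variance bound controls the removed mass only to order
$M^{-1/4}$. To keep the rate $M^{-1/2+\epsilon}$ we need moments of
arbitrarily high order.

In this paper we strengthen the theorem of \citet{KM2014} as follows.
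\begin{itemize}
\item For general state-space models we prove
$\E[W]\le c_\epsilon\kappa G\exp\{3N(C-1)/(\epsilon J)\}$
(Theorem~\ref{thAS}). Here $C$ is at most the number of hidden states, $G$
measures the size of the parametric family and $\kappa$ bounds the ratio
of prior to proposal. No form of forgetting is assumed. The earlier
statement for an arbitrary fixed record is retained.
\item For SKMs with unbounded populations, a number of particles that is
linear in $N$ up to logarithms gives $\E[W]$ of order $N^{K/2}$ up to
logarithms, where $K$ is the number of reactions. For proposals matched to
the posterior it gives a mean square error of order $M_T/M$, uniformly in
$N$ (Theorems~\ref{thMSE} and~\ref{thSKM}).
\item For models with $C$ states and a binary parameter, the resulting
cost is optimal in the worst case, up to a universal constant, among all
algorithms that access the dynamics by simulation. This includes pMCMC
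(Theorem~\ref{thMinimax}).
\end{itemize}
The new bounds are averages over the data. Proposition~\ref{prObst} shows
that no such bound can hold for every record.

Sections~\ref{sModel} and~\ref{sNIS} describe the models and the sampler.
Section~\ref{sExample} deals with the prokaryotic network. The convergence
analysis is in Section~\ref{sAnalysis} and the lower bounds are in
Section~\ref{sLower}. Section~\ref{sConclusion} concludes, and the longer
proofs are collected in the appendices.

\section{Bayesian inference for stochastic kinetic models}\label{sModel}

\subsection{Stochastic kinetic models}

Let $x\in\mathbb N_0^V$ list the populations of $V$ species and write
$|x|=\sum_v x_v$. Reaction $k\in\{1,\dots,K\}$ adds a vector $s_k$ to the
state and occurs at rate
\[
e^{\theta_k}h_k(x),\qquad h_k(x)=\prod_{v=1}^V\binom{x_v}{p_{kv}},
\]
where the $p_{kv}$ are the reactant coefficients. Let
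$r=\max_k\sum_v p_{kv}$ be the largest reaction order. The generator of
the process $x(t)$ is
\[
\mL_\theta U(x)=\sum_{k=1}^K e^{\theta_k}h_k(x)\,[U(x+s_k)-U(x)].
\]
The vector of log-rates $\theta$ lies in a compact set
$\sS\subset\Real^K$, the initial state has law $\tau_0$, and the process
is measured at the times $n\Delta$. We put $X_n=x(n\Delta)$ and write
$(f,\mu)=\int f\,d\mu$.

Let $\sS^+$ be the set of points within sup-norm distance $1$ of $\sS$.
Our only structural assumption on an SKM limits its growth.
\begin{itemize}
\item[(G)] There are a function $U$ and constants $b\ge1$, $\beta>0$ such
that, for all $x$ and all $\theta\in\sS^+$,
\[
U(x)\ge \exp(|x|^\beta/b),\qquad \mL_\theta U(x)\le b,\qquad
(U,\tau_0)\le b.
\]
\end{itemize}
Neither a negative drift nor irreducibility is required. For instance, a
network that conserves a strictly positive linear combination of the
populations satisfies (G) if $\tau_0$ has an exponential moment: take for
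$U$ the exponential of a small multiple of that combination.

\subsection{Bayesian inference}

Most of the analysis applies to a general state-space model, whose
variables take values in Borel subsets of Euclidean spaces. The parameter
$\Theta\in\sS$ has prior density $m_0$. Given $\Theta=\theta$, the states
$X_0,\dots,X_N\in\mX$ form a Markov chain with initial law $\tau_0$ and
kernels $\tau_{n,\theta}$, and we denote expectations by $\E_\theta$.
Given the states and the parameter, the observations $Y_1,\dots,Y_N$ are
independent with densities $u_n(\cdot|X_n)$. Densities refer to arbitrary
$\sigma$-finite measures, written $d\theta$ and $dy_n$, so noise-free
counts are allowed.

For a record $y=y_{1:N}$ we abbreviate $u_n(x)=u_n(y_n|x)$. These
functions are assumed to be bounded in $x$, and they may vanish. The
likelihood, the density of the data and the posterior density of the
parameter are
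\[
\lambda(\theta)=\E_\theta\Big[\prod_{n=1}^N u_n(X_n)\Big],\qquad
\bar\lambda=\int\lambda(\theta)m_0(\theta)\,d\theta,\qquad
\pi(\theta)=\frac{\lambda(\theta)m_0(\theta)}{\bar\lambda}.
\]
All three depend on $y$. We wish to approximate
$(f,\pi)=\E[f(\Theta,X_{1:N})\,|\,Y=y]$. Throughout, $f$ is a measurable
function with $|f|\le1$, which may also depend on $y$.

\section{Nonlinear importance sampling for SKMs}\label{sNIS}

Let $q$ be a proposal density that is positive wherever $\pi$ is. It may
be constructed from $y$ and from earlier NPMC iterations. Given $y$ and
$q$, the NIS scheme in Table~\ref{tNIS} uses fresh random numbers. It
simulates $MJN$ transitions, and it reduces to standard importance
sampling when $M_T=1$.

\begin{table}[ht]
\caption{NIS with $M$ samples, $J$ particles and clipping parameter
$1\le M_T\le M$.}\label{tNIS}
\smallskip\hrule\smallskip
\begin{enumerate}
\item Draw $\theta^{(1)},\dots,\theta^{(M)}$ independently from $q$.
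\item Independently for each $\theta=\theta^{(i)}$, run a bootstrap
filter. Set $\phi_0^J=\tau_0$ and $\lambda^J_0=1$. For $n=1,\dots,N$, draw
$x_n^{(1)},\dots,x_n^{(J)}$ independently from
$\int\tau_{n,\theta}(\cdot|x)\phi^J_{n-1}(dx)$ and set
\[
\lambda_n^J=\lambda_{n-1}^J\,\frac1J\sum_{j=1}^J u_n(x_n^{(j)}),\qquad
\phi_n^J\propto\sum_{j=1}^J u_n(x_n^{(j)})\,\delta_{x_n^{(j)}}.
\]
Return $\lambda^J(\theta)=\lambda^J_N$ and the ancestral path
$\mathbf x^{(i)}$ of one particle drawn with the final weights.
\item Compute $w^{(i)}=\lambda^J(\theta^{(i)})m_0(\theta^{(i)})/
q(\theta^{(i)})$. Let $\mathcal T$ be the $M_T$-th largest of these
weights, and let $\bar w^{(i)}\propto\min\{w^{(i)},\mathcal T\}$ sum to
one.
\item Output
$\bar\pi^{M,J}=\sum_i\bar w^{(i)}\delta_{(\theta^{(i)},\mathbf x^{(i)})}$.
\end{enumerate}
\hrule
\end{table}

If all the weights in a normalization vanish, we use uniform weights. A
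draw outside $\sS$ receives $w^{(i)}=0$, and $f$ is taken to be zero
there. For every $\theta$, $y$, $J$ and horizon $N$, the filter is
unbiased \citep[Section~7.4]{DelMoral2004}: for bounded $F$,
\begin{equation}\label{eqUnbiased}
\E_y[\lambda^J(\theta)F(\mathbf x)]
=\E_\theta\Big[F(X_{1:N})\prod_{n=1}^N u_n(X_n)\Big].
\end{equation}
Here $\E_y$ integrates over the randomness of the algorithm with $y$
fixed. The symbols $\E$ and $\PP$ also integrate over $(\Theta,X,Y)$ drawn
from the model.

\section{Example: Prokaryotic autoregulatory model}\label{sExample}

This network \citep{Golightly2005} is the test case of \citet{KM2014}. The
coordinates $x_1,\dots,x_5$ count RNA, P, P$_2$, DNA$\cdot$P$_2$ and DNA,
and the reactions are
\[
\begin{array}{ll}
r_1:\ \mathrm{DNA}+\mathrm P_2\to\mathrm{DNA}{\cdot}\mathrm P_2, &
r_5:\ 2\mathrm P\to\mathrm P_2,\\
r_2:\ \mathrm{DNA}{\cdot}\mathrm P_2\to\mathrm{DNA}+\mathrm P_2,\qquad &
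r_6:\ \mathrm P_2\to2\mathrm P,\\
r_3:\ \mathrm{DNA}\to\mathrm{DNA}+\mathrm{RNA}, &
r_7:\ \mathrm{RNA}\to\emptyset,\\
r_4:\ \mathrm{RNA}\to\mathrm{RNA}+\mathrm P, &
r_8:\ \mathrm P\to\emptyset.
\end{array}
\]
In that paper the initial populations have independent Poisson priors and
the measurement noise is Gaussian. The populations are unbounded, so
$\inf_x u_n(x)=0$ and the original convergence theorem does not apply.
Moreover, the gene copy number $x_4+x_5$ is random and conserved, so the
chain is reducible. Our results do apply.

\begin{proposition}\label{prProk}
For every compact $\sS$ and any Poisson initial laws, the prokaryotic
model satisfies {\rm(G)} with $\beta=1/3$.
\end{proposition}
\begin{proof} See Appendix~\ref{apProk}. \end{proof}

\section{Convergence of NIS for long observation records}\label{sAnalysis}

\subsection{Scope of the analysis}

Fix $0<\epsilon<\frac12$ and sequences $J=J(M)$ and $M_T=M_T(M)$. The runs
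for different $M$ may be coupled in any way. Define
\[
\mE_M=(f,\bar\pi^{M,J})-(f,\pi),\qquad
W=\sup_{M\ge1}M^{\frac12-\epsilon}|\mE_M|.
\]
Thus $W$ is the best constant in the inequality
\begin{equation}\label{eqRate}
|(f,\bar\pi^{M,J})-(f,\pi)|\le\frac{W}{M^{\frac12-\epsilon}}
\qquad\text{for all }M.
\end{equation}
The argument of \citet{MMV2018} controls $W$ through the ratio
$\prod_n\|u_n\|_\infty/\bar\lambda$. For positive observation densities,
the mean of this ratio is $\prod_n\int\sup_x u_n(y_n|x)\,dy_n$. It grows
exponentially in $N$ for every informative, time-invariant observation
density, and it is infinite for the example of Section~\ref{sExample}. Our
aim is to replace it by a quantity that is polynomial in $N$.

\subsection{Notation and basic assumptions}

Let $A\subseteq\mX$ be a nonempty Borel set and let $g_n=u_nI_A$, where
$I_A$ is the indicator function. For $1\le s\le t\le N$ define
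\[
z_{s,t}(\theta)=\sup_{x\in A}\E_\theta\Big[\prod_{n=s}^t g_n(X_n)\,\Big|\,
X_s=x\Big],\qquad
z_{0,t}(\theta)=\E_\theta\Big[\prod_{n=1}^t g_n(X_n)\Big],\qquad
z_{0,0}=1.
\]
For $B=\{n_1<\dots<n_l\}\subseteq\{1,\dots,N\}$, put $n_0=0$ and
$n_{l+1}=N+1$, and let
\[
Z_B(\theta)=\prod_{i=0}^{l}z_{n_i,\,n_{i+1}-1}(\theta),\qquad
\Lambda_\theta(\alpha)=\sum_B\alpha^{|B|}(1-\alpha)^{N-|B|}Z_B(\theta),
\quad 0\le\alpha\le1.
\]
We set $\Lambda_\theta(\alpha)=\Lambda_\theta(1)$ for $\alpha>1$. The
number $Z_B$ is the likelihood of the record when the chain is confined to
$A$ and is restarted from the most favourable state at each time in
$B$.\footnote{Suprema of Borel functions over Borel sets are universally
measurable, which suffices for all the integrals below.}

The Markov property gives $z_{s,t}\le z_{s,n-1}z_{n,t}$ for
$0\le s<n\le t$. Hence $Z_B$ is nondecreasing in $B$, and
$\Lambda_\theta$ is nondecreasing in $\alpha$. For $A=\mX$, it runs from
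the true likelihood $\Lambda_\theta(0)=\lambda(\theta)$ to the bound used
in earlier work, $\Lambda_\theta(1)=\prod_n\|u_n\|_\infty$.

We use the following assumptions on $A$, with constants $\eta\ge0$ and
$C,G\ge1$.
\begin{itemize}
\item[A1] $\sum_{n=1}^N\PP(X_n\notin A)\le\eta$.
\item[A2] $\int z_{s,t}(\theta)\,dy_{s:t}\le C$ for all $\theta\in\sS$ and
$1\le s\le t\le N$.
\item[A3] $\int\sup_{\theta\in\sS}Z_B(\theta)\,dy\le G\,C^{|B|}$ for all
$B$.
\end{itemize}
The factors of $Z_B$ involve disjoint blocks of $y$, and the first one
integrates to at most $1$. So A2 implies $\int Z_B(\theta)dy\le C^{|B|}$.
Summing over $B$ we obtain, for all $\alpha\ge0$,
\begin{align}
\int\Lambda_\theta(\alpha)\,dy&\le(1+\alpha(C-1))^N
&&\text{under A2},\label{eqInt2}\\
\int\sup_{\theta\in\sS}\Lambda_\theta(\alpha)\,dy&\le G\,(1+\alpha(C-1))^N
&&\text{under A3}.\label{eqInt3}
\end{align}

The assumptions are easy to check in the following cases.
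\begin{itemize}
\item If $A$ is finite, A2 holds with $C=|A|$, whatever the kernels and
observation densities. Indeed, $z_{s,t}$ is at most a sum of $|A|$
probability densities in $y_{s:t}$.
\item For a general $A$, suppose that
$\tau_{n,\theta}(\cdot\cap A|x)\le\mu$ for all $n$, $\theta$ and $x\in A$,
where $1\le\mu(\mX)<\infty$, and that
$\int\sup_{x\in A}u_n(y_n|x)dy_n\le\bar u$. Bounding the first observation
density and the first transition in $z_{s,t}$ gives A2 with
$C=\bar u\,\mu(\mX)$. No lower bound on the kernel is involved.
\item Suppose that A2 holds and that there are
$\theta_1,\dots,\theta_L\in\sS$ such that each $\theta\in\sS$ satisfies
$\tau_{n,\theta}\le e^{1/N}\tau_{n,\theta_l}$ for some $l$ and all $n$.
Then $\sup_\theta Z_B\le e\sum_l Z_B(\theta_l)$, so A3 holds with $G=eL$.
Thus $G$ is independent of $N$ if $\sS$ is finite. It is $O(N^K)$ if
$\sS\subset\Real^K$ is bounded and the log transition densities are
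uniformly Lipschitz in $\theta$.
\end{itemize}

Integrals of maximized likelihoods, as in A2 and A3, come from universal
coding \citep{Shtarkov1987}, and their logarithm is also known as maximal
leakage \citep{Issa2020}. The idea that a bound on the information carried
by a hidden state can replace mixing appears, for prediction problems, in
\citet{Sharan2018}.

\subsection{Convergence rates}

The first lemma isolates the effect of clipping. It needs moments for only
a part $v_i$ of each weight $w_i$, in the spirit of the truncation
argument of \citet{Chatterjee2018}.

\begin{lemma}\label{lmClip}
Let $(w_i,v_i,f_i)$, $i=1,\dots,M$, be i.i.d.\ with $0\le v_i\le w_i$,
$\E[w_1]=1$ and $|f_i|\le1$. Let $\bar w_i$ be obtained by clipping and
normalizing the $w_i$. There are random variables $T,T'\ge0$ such that
\[
\Big|\sum_i\bar w_if_i-\E[w_1f_1]\Big|\le T+T',\qquad
\E[T']\le10\,\E[w_1-v_1],\qquad \E[T^2]\le20\,\frac{M_T}{M}\E[v_1^2],
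\]
and, for every $p\ge2$ and a constant $c_p$ that depends only on $p$,
\[
\|T\|_p\le c_p\|v_1\|_p\big[M^{-1/2}+(M_T/M)^{1-1/p}\big].
\]
\end{lemma}
\begin{proof} See Appendix~\ref{apClip}. \end{proof}

\subsection{Approximate weights via particle filtering}

Let $\Omega_A$ be the event that all the particles $x_n^{(j)}$,
$1\le n\le N$, $1\le j\le J$, of one filter lie in $A$. The next lemma
bounds every moment of the likelihood estimate on this event, and the mass
lost outside it.

\begin{lemma}\label{lmPF}
For all $\theta$, $y$, $A$ and all integers $J,p\ge1$,
\begin{equation}\label{eqMoments}
\E_y\big[\lambda^J(\theta)^pI_{\Omega_A}\big]\le
\lambda(\theta)\prod_{m=1}^{p-1}\Lambda_\theta(m/J).
\end{equation}
Moreover,
\begin{equation}\label{eqExit}
\int\E_y\big[\lambda^J(\theta)I_{\Omega_A^c}\big]\,dy\le
J\sum_{n=1}^N\PP_\theta(X_n\notin A).
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{apPF}. \end{proof}

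As an illustration, take any model with $C$ states and let $Y$ be
generated with parameter $\theta$. By \eqref{eqMoments} and
\eqref{eqInt2}, the mean of $(\lambda^J(\theta)/\lambda(\theta))^2$ over
the data and the filter is at most $(1+(C-1)/J)^N$. Equality holds for
i.i.d.\ uniform states observed without noise, because the ratio is then a
product of $N$ independent copies of $(C/J)\,\mathrm{Bin}(J,1/C)$.

For SKMs, the growth condition provides sets $A$ that satisfy all three
assumptions. Put
\[
\nu=V/\beta,\qquad \nu'=Kr/(2\beta).
\]
In statements about SKMs, $c$ denotes a constant that depends only on the
network, $\sS$, $\Delta$, $b$ and $\beta$, and whose value may change from
line to line. It does not depend on $N$ or on the observation densities.

\begin{lemma}\label{lmSKM}
Assume {\rm(G)} and let $t\ge3b(1+N\Delta)$. Then $A=\{x:U(x)\le t\}$
satisfies {\rm A1--A3} with
\[
\eta\le cN^2/t,\qquad C=|A|\le c\log^\nu t,\qquad
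G\le cN^{K/2}\log^{\nu'}t.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{apSKM}. \end{proof}

\subsection{Convergence of the NIS scheme with approximate weights}

We can now state the main result. Part (a) contains the conclusions of
\citet[Theorem~1]{KM2014}\footnote{That theorem is printed with the
condition $M_T\le M$. Its proof relies on a lemma that requires
$M_T\le\sqrt M$, and we read it accordingly.} and
\citet[Theorem~1]{MMV2018}, and it is included for comparison. The
improvement is in parts (b) and (c).

\begin{theorem}\label{thAS}
Assume that $m_0\le\kappa q$ for a constant $\kappa$, that
$M_T\le\sqrt M$ and that $J=J(M)\ge1$. The constant $W$ in
\eqref{eqRate} has the following properties, where $c_\epsilon$ depends
only on $\epsilon$.
\begin{itemize}
\item[(a)] For every record with $\bar\lambda>0$, $W$ is a.s.\ finite.
\item[(b)] If {\rm A3} holds with $A=\mX$ and $J(M)\ge J_0$ for all $M$,
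then
\[
\E[W]\le c_\epsilon\,\kappa\,G\exp\Big\{\frac{3N(C-1)}{\epsilon J_0}\Big\}.
\]
\item[(c)] More generally, let $\gamma\ge0$ and $\bar G\ge1$. Suppose
that, for each integer $\ell\ge0$, a set $A_\ell$ satisfies {\rm A1} and
{\rm A3} with constants $\eta_\ell,C_\ell,G_\ell$ such that
\begin{equation}\label{eqBlocks}
N(C_\ell-1)\le\gamma J,\qquad G_\ell\le\bar G M^{\epsilon/4},\qquad
J\eta_\ell\le M^{-2}
\end{equation}
whenever $2^\ell\le M<2^{\ell+1}$. Then
$\E[W]\le c_\epsilon\,\kappa\,\bar G\,e^{3\gamma/\epsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p=\lceil3/\epsilon\rceil$ and
$D_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$. In parts (a) and (b) take
$A_\ell=\mX$. With $\Lambda_\theta$ computed for the set $A_\ell$, define
\[
\alpha_\ell=\frac{p-1}{\min_{M\in D_\ell}J(M)},\qquad
\rho_\ell=\frac{\kappa}{\bar\lambda}\sup_{\theta\in\sS}
\Lambda_\theta(\alpha_\ell).
\]
For $M\in D_\ell$ we apply Lemma~\ref{lmClip}, conditionally on $y$ and
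$q$, to
\[
w_i=w^{(i)}/\bar\lambda,\qquad v_i=w_iI_{\Omega_{A_\ell}},\qquad
f_i=f(\theta^{(i)},\mathbf x^{(i)}),
\]
where the event refers to the $i$-th filter. The common factor
$1/\bar\lambda$ does not change the normalized weights, and
\eqref{eqUnbiased} gives $\E_y[w_1]=1$ and $\E_y[w_1f_1]=(f,\pi)$. By
\eqref{eqMoments} and the monotonicity of $\Lambda_\theta$,
\[
\E_y[v_1^p\,|\,q]\le\int\pi(\theta)\Big(\frac{m_0(\theta)
\Lambda_\theta(\alpha_\ell)}{q(\theta)\bar\lambda}\Big)^{p-1}d\theta
\le\rho_\ell^{\,p-1}\le(1+\rho_\ell)^p.
\]
Hence $|\mE_M|\le T_M+T_M'$ where, because $M_T\le\sqrt M$,
\[
\E_y[T_M^p]^{1/p}\le2c_p(1+\rho_\ell)M^{-\frac12+\frac1{2p}}.
\]
We bound the $p$-th power of a maximum by the sum of the $p$-th powers.
Since $p\epsilon\ge3$, this gives
\[
\E_y\Big[\max_{M\in D_\ell}M^{\frac12-\epsilon}T_M\Big]
\le2c_p(1+\rho_\ell)\Big(\sum_{M\in D_\ell}M^{\frac12-p\epsilon}\Big)^{1/p}
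\le2c_p(1+\rho_\ell)\,2^{-\ell\epsilon/2}.
\]
Therefore
\begin{equation}\label{eqQuenched}
\E_y[W]\le2c_p\sum_{\ell\ge0}2^{-\ell\epsilon/2}(1+\rho_\ell)
+\sum_{M\ge1}M^{1/2}\,\E_y[T_M'].
\end{equation}

If $A_\ell=\mX$, the last sum vanishes and
$\rho_\ell\le\kappa\prod_n\|u_n\|_\infty/\bar\lambda$. This proves (a).

For (c), we integrate \eqref{eqQuenched} against $\bar\lambda\,dy$, the
law of the data. The factor $1/\bar\lambda$ in $\rho_\ell$ cancels, so
\eqref{eqInt3} and \eqref{eqBlocks} give
\[
\E[\rho_\ell]\le\kappa G_\ell\,e^{\alpha_\ell N(C_\ell-1)}
\le\kappa\bar G\,2^{\ell\epsilon/4}e^{(p-1)\gamma}.
\]
In the same way, \eqref{eqExit} and A1 give
\begin{equation}\label{eqLost}
\E[w_1I_{\Omega^c_{A_\ell}}]\le\int m_0(\theta)\int
\E_y\big[\lambda^J(\theta)I_{\Omega^c_{A_\ell}}\big]dy\,d\theta
\le J\eta_\ell,
\end{equation}
so that $\E[T_M']\le10M^{-2}$. Both series converge. As $p-1<3/\epsilon$
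and $\kappa\bar G\ge1$, (c) follows. Part (b) is the case $\eta_\ell=0$,
$\bar G=G$, $\gamma=N(C-1)/J_0$.
\end{proof}

The factor $G$ is the price of a proposal that may be as diffuse as the
prior. NPMC adapts the proposal to the posterior, and the next result
shows that $G$ disappears when this adaptation succeeds. It holds for all
values of $M$, $M_T$ and $J$, and the weights may be unbounded.

\begin{theorem}\label{thMSE}
Let $\kappa>0$ and $\Gamma=(1+(C-1)/J)^N$. Under {\rm A1} and {\rm A2},
\begin{equation}\label{eqMSE1}
\E[\mE_M^2]\le40\Big[\kappa\Gamma\frac{M_T}{M}+J\eta
+\PP\big(\pi(\Theta)>\kappa q(\Theta)\big)\Big].
\end{equation}
Under {\rm A1} and {\rm A3},
\begin{equation}\label{eqMSE2}
\E[\mE_M^2]\le40\Big[\kappa G\Gamma\frac{M_T}{M}+J\eta
+\PP\big(m_0(\Theta)>\kappa q(\Theta)\big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Let $H=\{\theta:\pi\le\kappa q\}$ for the first inequality and
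$H=\{\theta:m_0\le\kappa q\}$ for the second. Apply Lemma~\ref{lmClip} as
before, now with $v_i=w_iI_{\Omega_A}I_H(\theta^{(i)})$. Since
$|\mE_M|\le2$, we have $\mE_M^2\le(T+\min\{T',2\})^2\le2T^2+4T'$. Thus
\[
\E[\mE_M^2]\le40\Big[\frac{M_T}{M}\E[v_1^2]+\E[w_1-v_1]\Big].
\]
Given $y$ and $q$, the parameter $\Theta$ has density $\pi$. So
\eqref{eqUnbiased} and \eqref{eqLost} yield
$\E[w_1-v_1]\le J\eta+\PP(\Theta\notin H)$. By \eqref{eqMoments} with
$p=2$,
\[
\E_y[v_1^2\,|\,q]\le\frac1{\bar\lambda}\int_H
\frac{\pi(\theta)m_0(\theta)}{q(\theta)}\Lambda_\theta(1/J)\,d\theta.
\]
The integral is at most $\kappa\int m_0(\theta)\Lambda_\theta(1/J)d\theta$
in the first case and at most $\kappa\sup_\theta\Lambda_\theta(1/J)$ in
the second. Integrating against $\bar\lambda\,dy$ and using
\eqref{eqInt2} or \eqref{eqInt3} completes the proof.
\end{proof}

For SKMs, the two theorems take the following form.

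\begin{theorem}\label{thSKM}
Consider an SKM that satisfies {\rm(G)}, with any observation densities,
and let $J=\lceil N\log^\nu(3NM)\rceil$. If $m_0\le\kappa q$ and
$M_T\le\sqrt M$, then \eqref{eqRate} holds with
\begin{equation}\label{eqSKM1}
\E[W]\le c(\epsilon)\,\kappa\,N^{K/2}\log^{\nu'}(3N).
\end{equation}
For any proposal, any $M_T$ and any $\kappa>0$,
\begin{align}
\E[\mE_M^2]&\le c\,(1+\kappa)\frac{M_T}{M}
+40\,\PP\big(\pi(\Theta)>\kappa q(\Theta)\big),\label{eqSKM2}\\
\E[\mE_M^2]&\le c\,\big(1+\kappa N^{K/2}\log^{\nu'}(3NM)\big)\frac{M_T}{M}
+40\,\PP\big(m_0(\Theta)>\kappa q(\Theta)\big).\label{eqSKM3}
\end{align}
The constants $c$ and $c(\epsilon)$ do not depend on $N$, $M$, $f$, $m_0$,
$q$ or the observation densities.
\end{theorem}

\begin{proof}
For $2^\ell\le M<2^{\ell+1}$, use Lemma~\ref{lmSKM} with
$t=c_1(2^{\ell+1}N)^4$, so that $c_1(NM)^4\le t\le16c_1(NM)^4$. Since
$J\le cN^2M$, a large enough constant $c_1$ ensures that
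$t\ge3b(1+N\Delta)$ and $J\eta_\ell\le M^{-2}$. With $c_1$ fixed,
$\log t\le c\log(3NM)$. Hence $N(C_\ell-1)\le cJ$, which also gives
$\Gamma\le e^c$, and
\[
G_\ell\le cN^{K/2}\log^{\nu'}(3NM)
\le c(\epsilon)N^{K/2}\log^{\nu'}(3N)\,M^{\epsilon/4}.
\]
Now apply Theorem~\ref{thAS}(c) and Theorem~\ref{thMSE}.
\end{proof}

In the next two remarks $m_0$ is bounded, constants may depend on its
bound, and $\hat\theta(Y)$ is an estimator for which
$\sqrt N\|\hat\theta-\Theta\|$ is bounded in probability. Such an
estimator exists, for example, for $K/2$ independent two-state switches
observed without noise, where it is obtained from the empirical transition
frequencies.

\begin{remark}[An explicit proposal]
Let $q$ be Gaussian with mean $\hat\theta$ and covariance $(a^2/N)I$,
where $a\ge1$. On the ball $\|\theta-\hat\theta\|\le a/\sqrt N$ we have
$m_0\le\kappa q$ with $\kappa=ca^KN^{-K/2}$. By \eqref{eqSKM3},
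\[
\E[\mE_M^2]\le ca^K\log^{\nu'}(3NM)\frac{M_T}{M}
+40\,\PP\big(\sqrt N\|\hat\theta-\Theta\|>a\big).
\]
With $M_T\le\sqrt M$, any fixed accuracy is therefore reached with $M$
polylogarithmic in $N$. The cost is $N^2$ simulated transitions, up to
logarithms.
\end{remark}

\begin{remark}[The exponent in \eqref{eqSKM1}]
Let $q=m_0$ and $M_T=\lfloor\sqrt M\rfloor$. Let $f$ be the indicator of
the same ball, with $a$ so large that $\E(f,\pi)\ge3/4$ for all $N$. Every
normalized clipped weight is at most $1/M_T$, so
$\E(f,\bar\pi^{M,J})\le ca^KN^{-K/2}\sqrt M$. This is at most $1/4$ when
$M$ is a small multiple of $N^K$. Consequently $\E[W]$ is at least a
positive multiple of $N^{K/2-K\epsilon}$ for large $N$, whatever $J$ is.
The exponent $K/2$ is thus sharp up to $K\epsilon$.
\end{remark}

\begin{remark}[A fixed true parameter]\label{rmFreq}
Averaging over the prior is not needed for a polynomial bound. In the
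setting of \eqref{eqSKM1}, let the data be generated with a fixed
$\theta_0$, and let $m_0\ge m_*>0$ on the cube
$\|\theta-\theta_0\|_\infty\le1$. Then
\[
\big(\E_{\theta_0}[\sqrt W]\big)^2\le
c(\epsilon)\,\kappa\, m_*^{-1}N^K\log^{2\nu'}(3N).
\]
The proof is at the end of Appendix~\ref{apSKM}. The prior and the true
rates in the experiments of \citet{KM2014} satisfy the condition on $m_0$.
\end{remark}

\section{Comparison with other simulation-based methods}\label{sLower}

A \emph{simulation algorithm with budget $Q$} is given the record $y$, the
prior, $\tau_0$ and the observation densities. It learns about the
dynamics through at most $Q$ calls. In each call it chooses a triple
$(n,\theta,x)$, possibly at random and in view of all earlier answers, and
receives a fresh draw from $\tau_{n,\theta}(\cdot|x)$. All other
computation is free. NIS, NPMC and pMCMC with bootstrap filters are
algorithms of this kind.

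Consider the models with $N$ observations, at most $C\ge2$ states and
$\Theta$ uniform on $\{0,1\}$. Let $\mathcal R(N,C,Q)$ be the infimum,
over algorithms with budget $Q\ge1$, of the supremum over these models of
the mean square error in estimating $\PP(\Theta=1|Y)$.

\begin{theorem}\label{thMinimax}
For all $N$, $C$ and $Q$,
\[
\frac1{20000}\min\Big\{1,\frac{N^2C}{Q}\Big\}\le\mathcal R(N,C,Q)\le
110\min\Big\{1,\frac{N^2C}{Q}\Big\}.
\]
If $Q\ge N^2C$, NIS with $q=m_0$, $J=NC$ and $M=\lfloor Q/(N^2C)\rfloor$
has mean square error at most $110M_TN^2C/Q$ on every such model. It is
therefore minimax optimal up to a constant when $M_T$ is bounded.
\end{theorem}

\begin{proof}
Use \eqref{eqMSE1} with $A=\mX$, $\eta=0$, $\kappa=2$, $\Gamma\le e$ and
$f=2\theta-1$. The error in the probability is $\mE_M/2$, so its mean
square is at most $20eM_T/M\le110M_TN^2C/Q$. For $Q<N^2C$ the upper bound
is trivial. The lower bound is proved in Appendix~\ref{apMinimax}.
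\end{proof}

The models in the lower bound have positive observation densities and
time-varying kernels, as allowed in the theorem of \citet{KM2014}. The
bound concerns the whole class, and a particular SKM may be easier.

Finally, Theorem~\ref{thAS}(b) has two features that one might hope to
remove: the exponential in $NC/J$, and the average over the data. Both are
necessary.

\begin{proposition}\label{prObst}
Let $q=m_0$, $M\ge16$ and $M_T\le\sqrt M$. Say that NIS fails if its error
in $\PP(\Theta=1|Y=y)$ is at least $1/4$. The following hold for models of
the above class with positive observation densities.
\begin{itemize}
\item[(a)] For every $C\ge3$ there is a model with $C$ states such that,
for every record and every $J\ge C$, NIS fails with probability at least
$1-e^{-M/8}-4M\exp\{-N(C-2)/(40J)\}$.
\item[(b)] There is a model with two states and, for each even $N$, a
record on which NIS fails with probability at least
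$\frac12-MJ\,2^{-N/2}$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{apObst}. \end{proof}

\section{Conclusion}\label{sConclusion}

We have determined how the error of NIS with particle-filter weights
depends on the length of the observation record. For data generated by the
model, forgetting of the initial condition is unnecessary. It suffices
that the number of particles be proportional to the length of the record
times an effective number of hidden states. The almost sure rate
$M^{-1/2+\epsilon}$ then holds with a polynomial constant for a broad
class of SKMs, which includes the prokaryotic network. For finite state
spaces and a binary parameter, no simulation algorithm improves on the
worst-case cost of NIS by more than a constant factor.

The analysis has some limits. Condition (G) excludes networks whose
populations can grow exponentially, such as the predator--prey model. The
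logarithmic exponents have not been optimized, and they are large in the
prokaryotic example. Finally, \eqref{eqSKM2} quantifies the benefit of a
well-adapted proposal, but we have not proved that the NPMC iteration
finds one.

\appendix

\section{Proof of Proposition \ref{prProk}}\label{apProk}

Let the rates $e^{\theta_k}$, $\theta\in\sS^+$, lie in $[c_-,c_+]$ with
$c_->0$. Put $\delta=c_-/(8c_+)$, let $m=1+x_4+x_5$, which is conserved,
and define
\[
\Phi(x)=x_1+\delta\Big(x_2+2x_3+2x_4+\frac1{x_2+1}\Big).
\]
Reactions $r_1$ and $r_2$ leave $\Phi$ unchanged. For the others we use
$e^a-1\le2a$ and $e^{-a}-1\le-a/2$, valid for $0\le a\le1$:
\[
\begin{array}{c|c|c}
&\text{change in }\Phi&
\text{contribution to }e^{-\Phi}\mL_\theta e^\Phi\text{ is at most}\\
\hline
r_3&1&2c_+x_5\\
r_4&\text{at most }\delta&2\delta c_+x_1=c_-x_1/4\\
r_5&2\delta/(x_2^2-1)&2\delta c_+\\
r_6&-2\delta/\big((x_2+1)(x_2+3)\big)&-c_-\delta x_3/(x_2+3)^2\\
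r_7&-1&-c_-x_1/2\\
r_8&\text{at most }-\delta/2&-c_-\delta x_2/4
\end{array}
\]
Adding these contributions,
\[
\mL_\theta e^\Phi\le e^\Phi\Big[2c_+m-\frac{c_-\delta}4
\Big(x_1+x_2+\frac{x_3}{(x_2+3)^2}\Big)\Big].
\]
The bracket is positive only if $x_1,x_2\le cm$ and $x_3\le cm^3$, and
then $\Phi\le cm^3$. So there is a constant $a>0$ such that
$\mL_\theta e^\Phi\le e^{am^3}$ everywhere.

Let $U=e^m+e^{\Phi-am^3}$. Since $m$ is conserved, $\mL_\theta U\le1$.
With $l=\log U\ge1$ we have $m\le l$ and $\Phi\le l+al^3$, whence
$|x|\le m+\Phi/\delta\le cl^3$. Finally, $U\le2e^{1+|x|}$, which is
integrable under Poisson laws. Thus (G) holds with $\beta=1/3$ and $b$
large enough. \qed

\section{Proof of Lemma \ref{lmClip}}\label{apClip}

Write $\langle a\rangle=M^{-1}\sum_i a_i$. Let
$\tilde f_i=f_i-\E[w_1f_1]$ and $\mE=\sum_i\bar w_i\tilde f_i$, and let
$w_i^*$ be the clipped weights before normalization. We have
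$\langle w^*(\tilde f-\mE)\rangle=0$, also when all the $w_i^*$ vanish.
Therefore
\begin{equation}\label{eqIdentity}
\mE=\langle w\tilde f\rangle+\mE\,(1-\langle w\rangle)
-\langle(w-w^*)(\tilde f-\mE)\rangle.
\end{equation}
Each of $|\tilde f_i|$, $|\mE|$ and $|\tilde f_i-\mE|$ is at most $2$.
Also $0\le w_i-w_i^*\le w_i$, and this difference is nonzero for at most
$M_T-1$ indices. Put $d_i=w_i-v_i$. Since $\E[w_1\tilde f_1]=0$ and
$\E[w_1]=1$, \eqref{eqIdentity} gives $|\mE|\le T+T'$ with
\[
T=\big|\langle v\tilde f\rangle-\E[v_1\tilde f_1]\big|
+2\big|\langle v\rangle-\E[v_1]\big|
+\frac2M\max_{|I|\le M_T-1}\sum_{i\in I}v_i,\qquad
T'=6\langle d\rangle+4\E[d_1].
\]
Clearly $\E[T']=10\E[d_1]$. By H\"older's inequality, the last term of $T$
is at most $2((M_T-1)/M)^{1-1/p}\langle v^p\rangle^{1/p}$. The
Marcinkiewicz--Zygmund inequality bounds the $L_p$ norms of the first two
terms by a multiple of $\|v_1\|_pM^{-1/2}$ that depends only on $p$. This
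proves the bound on $\|T\|_p$. For $p=2$, computing the variances and
applying the Cauchy--Schwarz inequality gives
\[
\|T\|_2\le\frac{4+2\sqrt{M_T-1}}{\sqrt M}\|v_1\|_2
\le\sqrt{\frac{20M_T}{M}}\,\|v_1\|_2,
\]
as required. \qed

\section{Proof of Lemma \ref{lmPF}}\label{apPF}

The first step below is the coalescent representation of particle moments
\citep{DPR2009,Cerou2011}, which we derive in the form needed here. A
related expansion over restart times is used for conditional particle
filters by \citet{ALV2018}.

\paragraph{Representation by $p$ walkers.}
Define a Markov chain $(\zeta_n^1,\dots,\zeta_n^p)$ on $\mX^p$, started
from $\tau_0^{\otimes p}$, as follows. At time $n$, each walker receives
an independent uniform label in $\{1,\dots,J\}$. If the label of walker
$i$ differs from those of walkers $1,\dots,i-1$, then $\zeta_n^i$ is a
fresh draw from $\tau_{n,\theta}(\cdot|\zeta_{n-1}^i)$. Otherwise
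$\zeta_n^i$ equals the new position of the first walker with that label.
Call this kernel $P_n$.

Let $\Omega_n$ be the event that all particles at times $1,\dots,n$ lie in
$A$. For a bounded $F\ge0$ on $\mX^p$, put
\[
\Psi_n(F)=\E_y\big[(\lambda_n^J)^pI_{\Omega_n}\,
(F,(\phi_n^J)^{\otimes p})\big].
\]
The definitions of $\lambda_n^J$ and $\phi_n^J$ give
\begin{equation}\label{eqOneStep}
(\lambda_n^J)^pI_{\Omega_n}(F,(\phi_n^J)^{\otimes p})
\le(\lambda_{n-1}^J)^pI_{\Omega_{n-1}}\,\frac1{J^p}\sum_{j_1,\dots,j_p}
(g_n^{\otimes p}F)(x_n^{(j_1)},\dots,x_n^{(j_p)}),
\end{equation}
also when all the weights vanish. Regard $j_1,\dots,j_p$ as uniform
labels. Given the past, particles with distinct labels are independent,
and each is obtained by drawing from $\phi^J_{n-1}$ and applying
$\tau_{n,\theta}$. So the average in \eqref{eqOneStep} has conditional
mean $(P_n(g_n^{\otimes p}F),(\phi^J_{n-1})^{\otimes p})$. Hence
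$\Psi_n(F)\le\Psi_{n-1}(P_n(g_n^{\otimes p}F))$. Iterating from $n=N$ and
$F=1$,
\begin{equation}\label{eqWalkers}
\E_y\big[\lambda^J(\theta)^pI_{\Omega_A}\big]\le
\E_y\Big[\prod_{i=1}^p\prod_{n=1}^N g_n(\zeta_n^i)\Big].
\end{equation}
For $A=\mX$ every step is an equality. The case $p=1$, applied to the
chain of paths, is \eqref{eqUnbiased}.

\paragraph{Removing one walker at a time.}
Walkers $1,\dots,m$ are not influenced by walker $m+1$. Condition on all
their labels and positions. Let $B$ be the set of times at which the label
of walker $m+1$ equals one of theirs. The events $\{n\in B\}$ are
conditionally independent, and each has probability at most
$\min\{1,m/J\}$.

Now condition on the labels of walker $m+1$ as well. At the times in $B$
it is placed at known points. In between, it follows the kernels
$\tau_{n,\theta}$, independently on the successive segments. So the
conditional mean of $\prod_n g_n(\zeta_n^{m+1})$ is at most $Z_B(\theta)$.
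Since $Z_B$ is nondecreasing in $B$, its mean over $B$ does not decrease
when all the inclusion probabilities are raised to $\min\{1,m/J\}$. Thus
\[
\E_y\Big[\prod_n g_n(\zeta_n^{m+1})\,\Big|\,
\text{labels and positions of walkers }1,\dots,m\Big]
\le\Lambda_\theta(m/J).
\]
Apply this in \eqref{eqWalkers} for $m=p-1,\dots,1$. The first walker
contributes $z_{0,N}(\theta)\le\lambda(\theta)$, and \eqref{eqMoments}
follows.

\paragraph{The mass outside $\Omega_A$.}
Let $O_n$ be the number of particles outside $A$ at time $n$, so that
$I_{\Omega_A^c}\le\sum_n O_n$. The law of the particles up to time $t$
depends on $y$ only through $y_{1:t-1}$, and
$\int J^{-1}\sum_j u_t(y_t|x_t^{(j)})\,dy_t=1$. Integrating out
$y_N,y_{N-1},\dots,y_n$ in this order, we obtain
\[
\int\E_y[\lambda^J_NO_n]\,dy_{n:N}=\E_y[\lambda^J_{n-1}O_n]
=J\,\E_y\big[\lambda^J_{n-1}\,(\tau_{n,\theta}(A^c|\cdot),\phi^J_{n-1})\big].
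\]
By \eqref{eqUnbiased} at horizon $n-1$, the last expression equals
$J\,\E_\theta[I_{A^c}(X_n)\prod_{t<n}u_t(X_t)]$. Its integral over
$y_{1:n-1}$ is $J\,\PP_\theta(X_n\notin A)$. Summing over $n$ proves
\eqref{eqExit}. \qed

\section{Proof of Lemma \ref{lmSKM}}\label{apSKM}

\paragraph{Assumptions A1 and A2.}
Let $\theta\in\sS^+$. The sublevel sets of $U$ are finite. Stop the
process when it leaves one of them, apply Dynkin's formula and let the
level tend to infinity. This standard argument \citep{MT1993} shows that
the process does not explode and that
\begin{equation}\label{eqDynkin}
\E_\theta[U(x(s))\,|\,x(0)=x]\le U(x)+bs.
\end{equation}
Markov's inequality gives $\PP(X_n\notin A)\le b(1+N\Delta)/t$, which
yields A1. The set $A$ is nonempty because $(U,\tau_0)\le t$. Its points
satisfy $|x|\le(b\log t)^{1/\beta}$, so $|A|\le c\log^\nu t$, and A2 holds
with $C=|A|$.

\paragraph{The restarted process.}
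Fix $B$ and $\mathbf a=(a_n)_{n\in B}\in A^B$. Let $\E^{\mathbf a}_\theta$
refer to the SKM on $[0,N\Delta]$ that starts from $\tau_0$ and is moved
to $a_n$ at time $n\Delta$ for each $n\in B$, so that $X_n=a_n$. Bounding
each supremum over $A$ by a sum, and $g_n$ by $u_n$, gives
\begin{equation}\label{eqRestart}
Z_B(\theta)\le\sum_{\mathbf a\in A^B}
\E_\theta^{\mathbf a}\Big[\prod_{n=1}^N u_n(X_n)\Big].
\end{equation}
Let $R_k$ be the number of reactions of type $k$, let $R=\sum_k R_k$, and
let $H_k=\int_0^{N\Delta}h_k(x(s))ds$. We claim that, uniformly in $B$,
$\mathbf a$ and $\theta\in\sS^+$,
\begin{equation}\label{eqCounts}
\E_\theta^{\mathbf a}[(1+R)^{K/2}]\le cN^{K/2}\log^{\nu'}t.
\end{equation}
Applying \eqref{eqDynkin} from the latest restart gives
$\E^{\mathbf a}_\theta[U(x(s))]\le2t$ for all $s\le N\Delta$. So
$\log U(x(s))$ exceeds $\log(2t)+v$ with probability at most $e^{-v}$. The
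total reaction rate is at most $c(1+|x|)^r\le c(1+\log U(x))^{r/\beta}$.
By Minkowski's inequality, the integrated rate $H=\sum_k e^{\theta_k}H_k$
therefore satisfies $\|H\|_K\le cN\log^{r/\beta}t$.

For an integer $m\ge1$, let $\varrho=\|1+\min\{R,m\}\|_K\ge1$. A jump of
the count from $n$ to $n+1$ increases $(1+n)^K$ by at most
$K2^{K-1}(1+n)^{K-1}$. Compensating the jumps and using H\"older's
inequality,
\[
\varrho^K\le1+K2^{K-1}\E^{\mathbf a}_\theta
\big[(1+\min\{R,m\})^{K-1}H\big]
\le1+K2^{K-1}\varrho^{K-1}\|H\|_K.
\]
Thus $\varrho\le1+K2^{K-1}\|H\|_K$. Letting $m\to\infty$ and using
$\E^{\mathbf a}_\theta[(1+R)^{K/2}]\le\|1+R\|_K^{K/2}$ proves
\eqref{eqCounts}.

\paragraph{Assumption A3.}
A path is specified by its initial state and by the times and types of its
reactions. With respect to a $\sigma$-finite measure that does not depend
on $\theta$, its density is the complete-data likelihood
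\citep{Wilkinson2011}
\[
L_\theta=\prod_{k=1}^K e^{l_k(\theta_k)},\qquad
l_k(\theta_k)=\theta_kR_k-e^{\theta_k}H_k.
\]
Let $|s|\le(1+R)^{-1/2}$, with $s\ge0$ if $e^{\theta_k}H_k\le R_k$ and
$s\le0$ otherwise. Then
\[
l_k(\theta_k+s)-l_k(\theta_k)=sR_k-e^{\theta_k}H_k(e^s-1)
\ge-R_k(e^s-1-s)\ge-R_ks^2\ge-1.
\]
Integrating over these intervals, one for each $k$, we find that on every
path
\begin{equation}\label{eqPathwise}
L_\theta\le e^K(1+R)^{K/2}\int_{\|\vartheta-\theta\|_\infty\le1}
L_\vartheta\,d\vartheta.
\end{equation}
Consequently
\[
\sup_{\theta\in\sS}\E^{\mathbf a}_\theta\Big[\prod_n u_n(X_n)\Big]\le
e^K\int_{\sS^+}\E^{\mathbf a}_\vartheta
\Big[(1+R)^{K/2}\prod_n u_n(X_n)\Big]d\vartheta.
\]
Integration over $y$ removes the product on the right. By
\eqref{eqRestart} and \eqref{eqCounts},
$\int\sup_\theta Z_B\,dy\le|A|^{|B|}\,cN^{K/2}\log^{\nu'}t$, which is A3.
\qed

\paragraph{Proof of Remark \ref{rmFreq}.}
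Given the path, the law of $W$ does not depend on the true parameter. So
\eqref{eqPathwise}, with $B=\emptyset$ and $\theta=\theta_0$, implies
$\E_{\theta_0}[W(1+R)^{-K/2}]\le e^Km_*^{-1}\E[W]$. By the Cauchy--Schwarz
inequality,
\[
\big(\E_{\theta_0}[\sqrt W]\big)^2\le e^Km_*^{-1}\,\E[W]\;
\E_{\theta_0}[(1+R)^{K/2}].
\]
Now use \eqref{eqSKM1}, and \eqref{eqCounts} with $t=3b(1+N\Delta)$. \qed

\section{Proof of the lower bound in Theorem \ref{thMinimax}}
\label{apMinimax}

We use the integration by parts behind the van Trees inequality
\citep{Gill1995}. Let $D=2\lfloor C/2\rfloor\ge2C/3$. States and
observations lie in $\{1,\dots,D\}$, and
\begin{equation}\label{eqChannel}
u_n(y_n|x)=\tfrac12I_{\{x\}}(y_n)+\tfrac1{2D}.
\end{equation}
Under $\theta=0$ the states are i.i.d.\ uniform. Under $\theta=1$ they are
independent, and at time $n$ the states $2i-1$ and $2i$ have probabilities
$(1+t_{n,i})/D$ and $(1-t_{n,i})/D$. We choose the model at random by
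drawing the $t_{n,i}$ independently from the density
\[
\omega(s)=\frac{15}{16h^5}(h^2-s^2)^2,\qquad |s|\le h=\frac1{2\sqrt N}.
\]
This density is symmetric and has variance $h^2/7$, and
$\int(\omega')^2/\omega=10/h^2=40N$.

The worst-case risk of an algorithm is at least its risk averaged over the
$t_{n,i}$. In every one of these models, each of the $D^N$ records has
probability at least $D^{-N}/2$. It therefore suffices to prove, for each
fixed $y$, that
\begin{equation}\label{eqGoal}
\mathbf E(\hat\psi-\psi)^2\ge\frac1{9900}\min\{1,N^2C/Q\}.
\end{equation}
Here $\psi=\PP(\Theta=1|Y=y)$, $\hat\psi$ is the output on input $y$, and
$\mathbf E$ averages over the run and over the $t_{n,i}$ drawn from
$\omega$.

Write the probability of state $y_n$ at time $n$ under $\theta=1$ as
$(1+s_n)/D$. The $s_n$ are i.i.d.\ with density $\omega$. We condition on
the remaining $t_{n,i}$ and on the internal randomness of the algorithm.
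Then $\hat\psi$ is a function of the list $\mathbf z$ of answers, which
ranges over a finite set. Let $P_s(\mathbf z)$ be its probability. Also
\[
\psi=\frac{L}{1+L},\qquad L=\prod_{n=1}^N(1+s_n/2).
\]
Let $\partial=\sum_n\partial/\partial s_n$ and
$\Sigma=\partial\log\big(P_s(\mathbf z)\prod_n\omega(s_n)\big)$. Since
$\omega(\pm h)=0$, integration by parts gives
\begin{equation}\label{eqParts}
\mathbf E[(\hat\psi-\psi)\Sigma]=\mathbf E[\partial\psi].
\end{equation}

We have $\mathbf E[L]=1$ and $\mathrm{Var}(L)\le e^{1/112}-1<1/16$. So
$|L-1|\le1/2$ with probability at least $3/4$, and on this event
$\psi(1-\psi)\ge2/9$. As
$\partial\psi=\psi(1-\psi)\sum_n(2+s_n)^{-1}$, it follows that
\[
\mathbf E[\partial\psi]\ge\frac34\cdot\frac29\cdot\frac{2N}5=\frac N{15}.
\]

Given $s$, the variable $\partial\log P_s(\mathbf z)$ is a sum of at most
$Q$ martingale differences, one for each call. A call with $\theta=0$
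contributes zero. A call with $\theta=1$ at time $n$ contributes a term
with conditional variance
\[
\frac1D\Big(\frac1{1+s_n}+\frac1{1-s_n}\Big)\le\frac8{3D}\le\frac4C.
\]
This sum is orthogonal to $\sum_n\omega'(s_n)/\omega(s_n)$, whose second
moment is $40N^2$. Hence $\mathbf E[\Sigma^2]\le4Q/C+40N^2$. The
Cauchy--Schwarz inequality in \eqref{eqParts} now gives
\[
\mathbf E(\hat\psi-\psi)^2\ge\frac{N^2}{225\,(4Q/C+40N^2)},
\]
which implies \eqref{eqGoal}. \qed

\section{Proof of Proposition \ref{prObst}}\label{apObst}

(a) Let $D=C-1$. Under $\theta=1$, the states are i.i.d.\ uniform on
$\{1,\dots,D\}$ and are observed through \eqref{eqChannel}. Under
$\theta=0$, the chain stays in an additional state that emits uniform
observations. For every record, $\lambda(0)=\lambda(1)=D^{-N}$, so the
posterior probability is $1/2$.

Multiply all the weights by $D^N$. A sample with $\theta=0$ then has
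weight $1$. A sample with $\theta=1$ has weight $\prod_{n=1}^N\xi_n$,
where the $\xi_n$ are independent copies of
$\xi=\frac12+\frac{D}{2J}\mathrm{Bin}(J,1/D)$. This variable has mean $1$,
variance $v=(D-1)/(4J)\le1/4$ and third central moment
$(D-1)(D-2)/(8J^2)\le2v^2$. By the Cauchy--Schwarz inequality,
\[
v^2\le\E[(\sqrt\xi-1)^2]\cdot2\,\E[(\xi-1)^2(\xi+1)]
\le5v\,\E[(\sqrt\xi-1)^2].
\]
Hence $\E[\sqrt\xi]=1-\frac12\E[(\sqrt\xi-1)^2]\le e^{-v/10}$. By Markov's
inequality, the probability that some sample with $\theta=1$ has weight
above $1/16$ is at most $4Me^{-Nv/10}$. By Hoeffding's inequality, the
probability that fewer than $M/4$ samples have $\theta=0$ is at most
$e^{-M/8}$. Outside these two events clipping changes nothing, because
$M_T\le M/4$, and the estimate is at most $3/16$. So NIS fails.

(b) The chain has states $\mathsf a$ and $\mathsf b$ and starts in
$\mathsf a$. At each step it moves from $\mathsf a$ to the absorbing state
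$\mathsf b$, with probability $1$ if $\theta=0$ and $1/2$ if $\theta=1$.
The symbols $0,1,2$ are emitted with probabilities
$(\frac12,\frac25,\frac1{10})$ from $\mathsf a$ and
$(\frac12,\frac1{40},\frac{19}{40})$ from $\mathsf b$. Let $N=2m$, and let
$y$ consist of $m$ zeros followed by $m$ ones. The path that stays in
$\mathsf a$ shows that $\lambda(1)/\lambda(0)\ge2^{-2m}16^m\ge4$. So the
posterior probability of $\theta=1$ is at least $4/5$.

During the first $m$ steps all particles have equal weights. Hence each
particle at time $m$ is in $\mathsf a$ with probability at most $2^{-m}$.
With probability at least $1-MJ2^{-m}$, none of the $M$ filters has such a
particle. In that case all $M$ importance weights are equal, and the
estimate is the fraction of samples with $\theta=1$. This fraction is at
most $1/2$ with probability at least $1/2$. A union bound completes the
proof. \qed

\begin{thebibliography}{99}

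\bibitem[Andrieu et~al(2010)]{Andrieu2010}
Andrieu C, Doucet A, Holenstein R (2010) Particle Markov chain Monte Carlo
methods. Journal of the Royal Statistical Society B 72(3):269--342

\bibitem[Andrieu et~al(2018)]{ALV2018}
Andrieu C, Lee A, Vihola M (2018) Uniform ergodicity of the iterated
conditional SMC and geometric ergodicity of particle Gibbs samplers.
Bernoulli 24(2):842--872

\bibitem[B\'erard et~al(2014)]{Berard2014}
B\'erard J, Del Moral P, Doucet A (2014) A lognormal central limit theorem
for particle approximations of normalizing constants. Electronic Journal
of Probability 19(94):1--28

\bibitem[C\'erou et~al(2011)]{Cerou2011}
C\'erou F, Del Moral P, Guyader A (2011) A nonasymptotic theorem for
unnormalized Feynman--Kac particle models. Annales de l'Institut Henri
Poincar\'e, Probabilit\'es et Statistiques 47(3):629--649

\bibitem[Chatterjee and Diaconis(2018)]{Chatterjee2018}
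Chatterjee S, Diaconis P (2018) The sample size required in importance
sampling. Annals of Applied Probability 28(2):1099--1135

\bibitem[Del Moral(2004)]{DelMoral2004}
Del Moral P (2004) Feynman--Kac Formulae. Springer

\bibitem[Del Moral et~al(2009)]{DPR2009}
Del Moral P, Patras F, Rubenthaler S (2009) Tree based functional
expansions for Feynman--Kac particle models. Annals of Applied Probability
19(2):778--825

\bibitem[Gill and Levit(1995)]{Gill1995}
Gill RD, Levit BY (1995) Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. Bernoulli 1:59--79

\bibitem[Golightly and Wilkinson(2005)]{Golightly2005}
Golightly A, Wilkinson DJ (2005) Bayesian inference for stochastic kinetic
models using a diffusion approximation. Biometrics 61(3):781--788

\bibitem[Golightly and Wilkinson(2011)]{Golightly2011}
Golightly A, Wilkinson DJ (2011) Bayesian parameter inference for
stochastic biochemical network models using particle Markov chain Monte
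Carlo. Interface Focus 1(6):807--820

\bibitem[Golowich et~al(2026)]{Golowich2026}
Golowich N, Chen F, Rohatgi D, Singhal R, Domingo-Enrich C, Foster DJ,
Krishnamurthy A (2026) Reject, resample, repeat: understanding parallel
reasoning in language model inference. arXiv:2603.07887

\bibitem[Gonz\'alez et~al(2025)]{Gonzalez2025}
Gonz\'alez F, Elvira V, M\'{\i}guez J (2025) Nested importance sampling
for Bayesian inference: error bounds and the role of dimension.
arXiv:2507.04163

\bibitem[Issa et~al(2020)]{Issa2020}
Issa I, Wagner AB, Kamath S (2020) An operational approach to information
leakage. IEEE Transactions on Information Theory 66(3):1625--1657

\bibitem[Koblents and M\'{\i}guez(2014)]{KM2014}
Koblents E, M\'{\i}guez J (2014) A comparison of nonlinear population
Monte Carlo and particle Markov chain Monte Carlo algorithms for Bayesian
inference in stochastic kinetic models. arXiv:1404.5218

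\bibitem[Koblents and M\'{\i}guez(2015)]{KM2015}
Koblents E, M\'{\i}guez J (2015) A population Monte Carlo scheme with
transformed weights and its application to stochastic kinetic models.
Statistics and Computing 25(2):407--425

\bibitem[Meyn and Tweedie(1993)]{MT1993}
Meyn SP, Tweedie RL (1993) Stability of Markovian processes III:
Foster--Lyapunov criteria for continuous-time processes. Advances in
Applied Probability 25(3):518--548

\bibitem[M\'{\i}guez et~al(2018)]{MMV2018}
M\'{\i}guez J, Mari\~no IP, V\'azquez MA (2018) Analysis of a nonlinear
importance sampling scheme for Bayesian parameter estimation in
state-space models. Signal Processing 142:281--291. arXiv:1702.03146

\bibitem[Sharan et~al(2018)]{Sharan2018}
Sharan V, Kakade S, Liang P, Valiant G (2018) Prediction with a short
memory. In: Proceedings of the 50th ACM Symposium on Theory of Computing

\bibitem[Shtarkov(1987)]{Shtarkov1987}
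Shtarkov YM (1987) Universal sequential coding of single messages.
Problems of Information Transmission 23(3):175--186

\bibitem[Tran et~al(2013)]{Tran2013}
Tran MN, Scharth M, Pitt MK, Kohn R (2013) Importance sampling squared for
Bayesian inference in latent variable models. arXiv:1309.3339

\bibitem[van Handel(2009)]{vanHandel2009}
van Handel R (2009) Uniform time average consistency of Monte Carlo
particle filters. Stochastic Processes and their Applications
119(11):3835--3861

\bibitem[Whiteley(2013)]{Whiteley2013}
Whiteley N (2013) Stability properties of some particle filters. Annals of
Applied Probability 23(6):2500--2537

\bibitem[Wilkinson(2011)]{Wilkinson2011}
Wilkinson DJ (2011) Stochastic Modelling for Systems Biology, 2nd edn. CRC
Press

\end{thebibliography}

\end{document}
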